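# Convergence Rates Without a Dimension Penalty for Single Hidden Layer Networks Trained with Weight Decay

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single hidden layer network with the cosine squasher activation and an unrestricted number of hidden units is trained by least squares with ordinary weight decay. The decay constant is a fixed multiple of $(\log n)/n$, and nothing else is tuned. Suppose that the regression function is a sum of functions with $m\ge2$ derivatives, each depending on $k$ unknown linear combinations of the $d$ inputs. Then the squared $L_2$ error is $O_p\{(\log n/n)^{2m/(2m+k)}\}$. Apart from the logarithm this rate is optimal, and its exponent does not involve $d$. If the projected inputs lie on a set of box dimension $D$ with $1<D<k$, then $D$ replaces $k$. When $k=1$, the derivatives of the network at a random input also converge at the univariate rates. The choice of activation is essential. With the logistic, tanh, softplus or GELU activation, no choice of the decay constant gives an in-sample error exponent better than that of a regression in $d(k+2)/(d+2)$ variables. With ReLU the corresponding number is $d(k+3)/(d+3)$. The upper bounds rest on an approximation theorem of optimal order in which every weight is bounded by four.

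**Key words:** Nonparametric Regression, Weight Decay, Projection Pursuit, Cosine Squasher, Adaptation

## 1. Introduction.

Two kinds of convergence rate were found early in the study of single hidden layer networks. Barron (1994) obtained a squared error of order $n^{-1/2}$, up to a logarithm, under a condition on the Fourier transform of the regression function. His exponent does not deteriorate with the dimension $d$, but neither does it improve with smoothness. McCaffrey and Gallant (1991) used the cosine squasher of Gallant and White (1988) to obtain the order $n^{-2m/(2m+d+5)+\epsilon}$ for functions with $m$ derivatives. Their exponent improves with $m$ and deteriorates with $d$. They asked for a rate that combines the two advantages by exploiting the ability of a network to choose its own projections. They also asked for rates for derivatives.

By Stone (1982), no such rate is possible on a full Sobolev class. The question therefore concerns functions with projective structure, of which the basic example is the projection pursuit model $\sum_i h_i(a_i'x)$. Deep networks attain nearly optimal rates on such classes when the architecture is matched to the class (Bauer and Kohler, 2019; Schmidt-Hieber, 2020). They also exploit low dimensional input sets (Nakada and Imaizumi, 2020), and a heavy tailed prior makes them adaptive (Castillo and Egels, 2024).

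Less is known about the simplest training rule, which takes a wide network and penalizes the sum of its squared weights. For ReLU this rule is an $\ell_1$ penalty on the units (Neyshabur et al., 2015). Bach (2017) showed that $\ell_1$ control gives exponents free of $d$ for projective classes, although not the optimal ones. Parhi and Nowak (2023) and Yang and Zhou (2024) obtained nearly optimal rates on the associated variation space. The latter paper also treats Hölder classes with $m<(d+3)/2$, using a decay constant that depends on $m$. Higher smoothness has been reached by adding layers. Zhang and Wang (2023) showed that weight decay in deep parallel networks is a sparsity penalty, and Liu et al. (2026) treated norm constrained networks of depth seven with smooth activations.

This paper shows that one hidden layer of cosine squashers is enough. With a single decay constant, the estimator attains Stone's rate up to a logarithm for every integer $m\ge2$ and every number $k$ of relevant projections. The paper also proves that the same rule fails to do so with ReLU and with the usual smooth activations whenever $k<d$, even if the decay constant is chosen with knowledge of the regression function. The closest earlier negative result known to us is that of Ardeshir et al. (2023), on minimum norm ReLU interpolation of parity data.

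The next section describes the estimator and states the basic inequality. Section 3 bounds the approximation error. Section 4 gives the estimation rates, and Section 5 treats derivatives. Section 6 gives the lower bounds for other activations. Section 7 summarizes the results and their limitations. All proofs are in a mathematical appendix.

## 2. Background.

The training set satisfies
$$y_t=f(x_t)+e_t,\qquad t=1,\dots,n,$$
where the pairs $(x_t,e_t)$ are independent and identically distributed. The distribution $\mu$ of $x_t$ is supported in the closed unit ball $B$ of $\mathbb R^d$, and $|f|\le1$ on $B$. Bounded inputs and a bounded regression function can be brought to this form by rescaling. For some $\sigma\ge1$ the errors satisfy
$$E\{\exp(ue_t)\mid x_t\}\le\exp(u^2\sigma^2/2)\quad\text{for all real }u.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_{2,\mu}$ for the norm of $L_2(\mu)$. The sample inner product is $\langle u,v\rangle_n=n^{-1}\sum_tu(x_t)v(x_t)$, with norm $\|\cdot\|_n$. The same notation is used for the vectors $y$ and $e$. The $L_2$ Sobolev space of order $s$ on the whole Euclidean space is $H^s$. The $\eta$-entropy of a set of functions is the logarithm of the least number of supremum norm balls of radius $\eta$ that cover it. The letters $c$ and $C$ denote positive constants that may change from line to line.

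A network with weight vector $\theta$ has output
$$g_\theta(x)=\beta_0+\sum_{i=1}^q\beta_i\psi(\gamma_i'x+\gamma_{0i}),\qquad |\theta|^2=\beta_0^2+\sum_{i=1}^q(\beta_i^2+|\gamma_i|^2+\gamma_{0i}^2).$$
Unless another activation is named, $\psi$ is the cosine squasher
$$\psi(u)=\begin{cases}0&u\le-\pi/2,\\ (1+\sin u)/2&|u|\le\pi/2,\\ 1&u\ge\pi/2.\end{cases}$$

A *weight decay estimate* is any measurably chosen $\hat\theta$ that comes within $1/n$ of the infimum of
$$\|y-g_\theta\|_n^2+\lambda|\theta|^2\tag{1}$$
over all $q$ and all $\theta$. Put $\hat g_n=g_{\hat\theta}$, and let $\bar g_n$ be $\hat g_n$ clipped to $[-2,2]$. Clipping plays no part in training. We bound the error in and out of sample together, through
$$L_n=\|f-\hat g_n\|_n^2+\|f-\bar g_n\|_{2,\mu}^2.$$

The cosine squasher is analytic except at its corners $\pm\pi/2$. A unit cannot have a corner in $B$ unless $|\gamma_i|^2+\gamma_{0i}^2>1$. Thus $|\theta|^2$ bounds the number of units with a corner. The units with small input weights, however numerous, add up to nearly a polynomial of low degree. These two facts lead to the basic inequality.

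**Theorem 0.** There are absolute constants $C_0$ and $C$ with the following property. Let $n\ge3$, $\sigma\le n$ and $n^{-1}\le\delta\le1$. Let $j\ge1$ be an integer with $\delta^j/j!\le n^{-2}$, and put $N_0=\binom{d+j}{j}$. Suppose that
$$\lambda\ge C_0\,\frac{\sigma^2d\log n}{\delta^2n}.$$
Then for each fixed $\theta$, with probability at least $1-4/n$,
$$L_n+\lambda|\hat\theta|^2\le C\Big\{\|f-g_\theta\|_n^2+\lambda(|\theta|^2+1)+\frac{\sigma^2N_0\log n}{n}\Big\}.\qquad\square$$

The right side resembles the bound for Barron's (1991) complexity regularization, with $|\theta|^2$ in place of the number of units. To profit from it we need accurate networks in which $|\theta|^2$ has the same order as the number of units.

## 3. A bound on approximation error.

Approximation of order $q^{-m/d}$ is known for smooth activations (Mhaskar, 1996; Fu and Wang, 2026), with weights that grow as the error decreases. For ReLU, bounded weights are known to suffice in a limited range of smoothness (Yang and Zhou, 2024; Bieringer et al., 2023). This section obtains bounded weights for every $m\ge2$.

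Let $m\ge2$ be an integer, let $A$ be a $k\times d$ matrix of operator norm at most one, and let $\mu_A$ be the distribution of $Ax_t$. We call $x\mapsto h(Ax)$ a *component of type $(m,D)$*, with constant $M$, if one of the following conditions holds.

**(S)** $D=k$, $\|h\|_{H^m}\le M$, and $\mu_A$ has a density bounded by $M$.

**(H)** Either $D=k$ or $1<D<k$. The function $h$ and its partial derivatives through order $m$ are continuous and bounded by $M$ on $\mathbb R^k$. For each $0<\eta\le1$, the support of $\mu_A$ can be covered by at most $M\eta^{-D}$ balls of radius $\eta$.

Condition (S) with $A$ the identity covers the function class and design of McCaffrey and Gallant (1991). Condition (H) with $D=k$ places no restriction on $\mu$. With $D<k$ it covers inputs on manifolds and on fractal sets.

Gallant and White (1988) removed the corners of the squasher by joining translates into a complete cosine wave. We keep one corner and raise its order by combining dilates.

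**Lemma 1.** For each integer $r\ge1$ there are constants $b_1,\dots,b_r$ such that
$$\kappa(u)=\sum_{l=1}^rb_l\,\psi(lu/r-\pi/2)$$
vanishes for $u\le0$ and equals $\{1-\cos(u/r)\}^r$ for $0\le u\le\pi$. On $(-\infty,\pi)$, the operator $\mathcal D=\partial\prod_{l=1}^r(\partial^2+l^2/r^2)$ maps $\kappa$ to a nonzero multiple of the point mass at zero. □

Thus $r$ units of slope at most one act like the truncated power $u_+^{2r}$. The next lemma represents smooth functions by such ridges. It uses the Radon transform argument familiar for truncated powers (see Mao et al., 2024). Let $\tau$ be the uniform probability measure on $S^{k-1}\times[-2,2]$.

**Lemma 2.** Let $s=2r+(k+1)/2$ and $F\in C_c^\infty(\mathbb R^k)$. There is a continuous function $\rho$ with $\|\rho\|_{L_2(\tau)}\le C(r,k)\|F\|_{H^s}$ such that
$$F(z)=\int\rho(\omega,b)\,\kappa(\omega'z-b)\,d\tau(\omega,b),\qquad|z|\le1.$$
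The same holds for $\kappa(u)=u_+$ with $s=(k+3)/2$. □

The integral must now be replaced by a short sum without enlarging its coefficients. The following lemma does this for an arbitrary input distribution. It combines the extreme point argument of Beck and Fiala (1981) with repeated thinning, as in Matoušek (1996) and Siegel (2023). Its conclusion is related to the bound of Makovoz (1996).

**Lemma 3.** Let $V$ be a subspace of dimension at most $N$, $N\ge1$, of a real Hilbert space. Let $\sum_ic_i\Phi_i$ be a finite sum with $c_i\ge0$, and put $S=\sum_ic_i\operatorname{dist}(\Phi_i,V)$. There are $c_i^*\ge0$, fewer than $8(N+2)$ of them nonzero, such that
$$\sum_ic_i^*=\sum_ic_i,\qquad\Big\|\sum_i(c_i-c_i^*)\Phi_i\Big\|\le CSN^{-1/2},$$
where $C$ is absolute. □

Taking $r=\lfloor m/2\rfloor$ makes the corner smooth enough to give the optimal order. It also leaves the corner sharp enough to keep the output weights bounded.

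**Theorem 1.** Let $h(Ax)$ be a component of type $(m,D)$. For every $q\ge1$ there is a network $g$ with at most $q$ hidden units such that
$$\beta_0=0,\qquad|\beta_i|\le1,\qquad|\gamma_i|\le1,\qquad|\gamma_{0i}|\le4,$$
and
$$\|h(A\,\cdot)-g\|_{2,\mu}\le Cq^{-m/D}.$$
The constant depends only on $m$, $k$, $D$ and $M$. □

## 4. Convergence in $L_2$-Norm.

The network of Theorem 1 has $|\theta|^2\le18q$. Substituting it in Theorem 0 gives the main result.

**Theorem 2.** Let $f$ be a sum of $I$ components, of types $(m_1,D_1),\dots,(m_I,D_I)$. Assume the conditions of Theorem 0 and that $\lambda\le1$. For $0<\eta<1$, with probability at least $1-\eta-4/n$,
$$L_n+\lambda|\hat\theta|^2\le C\Big\{\eta^{-1}\sum_{i=1}^I\lambda^{2m_i/(2m_i+D_i)}+\frac{\sigma^2N_0\log n}{n}\Big\}.$$
The constant depends only on $I$ and on the values of $m$, $k$, $D$ and $M$ for the components. □

**Corollary 1.** Fix $\sigma$, $I$, $m$, $k$, $D$ and $M$, and let $f$ be a sum of $I$ components of type $(m,D)$.

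a. If $d$ is fixed and $\lambda=c(\log n)/n$ for a constant $c\ge C_0\sigma^2d$, then
$$L_n=O_p\{(\log n/n)^{2m/(2m+D)}\}.$$

b. Let $d$ vary with $n$, and let $0<\epsilon<1$. If $\lambda=C_0\sigma^2dn^{\epsilon-1}\log n\le1$, then
$$L_n=O_p\{\lambda^{2m/(2m+D)}+(d+1)^{\lceil4/\epsilon\rceil}(\log n)/n\}.$$

c. Let $d$ vary with $n$, and use the translated activation $\psi(u-\pi)$. If $\lambda=C_0\sigma^2d(\log n)/n\le1$, then
$$L_n=O_p\{(d\log n/n)^{2m/(2m+D)}\}.\qquad\square$$

The estimator in part a uses no knowledge of $m$, $D$, $I$, the projections or the input distribution. For $D=k$ the rate matches Stone's (1982) lower bound up to the logarithm, and that lower bound applies even when the projection is known. On the full Sobolev class the exponent is $2m/(2m+d)$. For projection pursuit it is $2m/(2m+1)$ in every dimension. Parts b and c show that no exponential dependence on $d$ needs to be hidden in the constants.

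The proof compares $\hat\theta$ only with the zero network and with the networks of Theorem 1. Hence the width may be fixed in advance, for example at $q=n$.

The tail condition on the errors can be relaxed by the truncation device of McCaffrey and Gallant (1991). Suppose that the errors are symmetric and independent of the inputs, with a finite moment of order $p>2$. Truncation at $n^{1/p}$ leaves the sample unchanged with probability tending to one. The truncated errors satisfy our condition with $\sigma=n^{1/p}$. For fixed $d$, Theorem 2 then gives the rate $(n^{2/p-1}\log n)^{2m/(2m+D)}$. Under their assumption $p=(2m+d+5)/2$, this exponent is larger than theirs even when $D=d$.

## 5. Convergence of derivatives.

In general the network has only one continuous derivative. It is smooth away from finitely many hyperplanes, however, and Theorem 2 bounds the number of these that meet $B$. Its higher derivatives can therefore be used at almost every input.

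**Theorem 3.** Assume the conditions of Corollary 1a. Let $U\subset B$ be an open ball on which $\mu$ dominates a positive multiple of Lebesgue measure, and on which $f$ has bounded continuous derivatives through order $m$.

a. Let $X$ be uniform on $U$ and independent of the training set. For every partial derivative $\partial^\alpha$ of order $s<m/D$,
$$|\partial^\alpha\hat g_n(X)-\partial^\alpha f(X)|=O_p\{(\log n/n)^{(m-sD)/(2m+D)}\}.$$

b. If $m>3D/2$, then for every compact $U_0\subset U$,
$$\int_{U_0}|\nabla\hat g_n-\nabla f|^2dx=O_p\{(\log n/n)^{(m-3D/2)/(2m+D)}\}.\qquad\square$$

For projection pursuit, part a gives the exponent $(m-s)/(2m+1)$ for every $s<m$. This is Stone's exponent for the $s$th derivative of a function of one variable. It is attained by differentiating the trained network, with no further smoothing.

## 6. Lower bounds for other activation functions.

Now replace $\psi$ in (1) by another activation $\Psi$. We call $\Psi$ *smooth* if it is infinitely differentiable and $\Psi''$ is a nonzero Schwartz function. The logistic, tanh, error function, softplus, GELU and SiLU activations are smooth in this sense.

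**Theorem 4.** Let $1\le k<d$ and $m\ge2$. Let the inputs be uniform on $[0,d^{-1/2}]^d$, and let the errors be standard normal and independent of the inputs. Put $a=2$ if $\Psi$ is smooth and $a=3$ if $\Psi(u)=u_+$. Define
$$d_*=\frac{d(k+a)}{d+a}=k+\frac{a(d-k)}{d+a}.$$
For every $\epsilon>0$ there are regression functions $f_n$ with the following properties. Each depends only on the first $k$ inputs and is bounded by one together with its derivatives through order $m$. With probability tending to one, simultaneously for every $\lambda>0$ and every weight decay estimate,
$$\|f_n-\hat g_n\|_n^2\ge n^{-2m/(2m+d_*)-\epsilon}.\qquad\square$$

Since $d_*>k$, these activations lose a power of $n$ to the cosine squasher on the same functions and in the same loss. The statement is simultaneous in $\lambda$, so cross-validation cannot recover the loss.

The reason is easiest to see for a smooth activation. A unit that resolves detail at scale $1/J$ needs slope about $J$, and so costs $J^2$. Fitting $J^k$ such details requires a budget of $J^{k+2}$. The same budget buys $K^d$ coarser units spread over all directions, where $K^{d+2}=J^{k+2}$. These can fit $K^d=J^{d_*}$ coordinates of the noise, and least squares prefers them if the signal is weak. The cosine squasher resolves detail by the placement of its corners, at a cost per unit that does not grow with $J$.

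For ReLU with $k=1$ and $m=2$, the exponent in Theorem 4 is $(d+3)/(2d+3)$. This is the exponent attained by Parhi and Nowak (2023) and Yang and Zhou (2024) on the whole variation space, which contains these ridge functions. In the worst case, therefore, ReLU weight decay gains nothing in the exponent when the regression function is a single ridge.

The position of the corner is decisive. The hard tanh $\Psi(u)=\max\{-1,\min(u,1)\}$ generates the same functions on $B$ as ReLU does. Its units with $|\gamma|^2+\gamma_0^2\le1/2$ are affine on $B$, and $u_+=2\Psi(u/2-1)+2\Psi(1)$ for $u\le4$. The proofs of Theorems 0 and 1 therefore apply for $m=2$, with $\delta^2=1/2$, $\kappa(u)=u_+$ and $2r$ replaced by $1$. They give the exponent $4/5$ for a single ridge in every dimension.

## 7. Summary and Directions for Further Research.

Weight decay on one layer of cosine squashers gives a rate that improves with smoothness without limit and whose exponent depends only on the dimension of the relevant projections. Two properties of the activation are responsible. Its corners lie away from the origin, so the penalty counts them. Its dilates combine into corners of every even order, so the rate does not saturate. ReLU and the smooth activations have no corner away from the origin, and both pay a penalty for irrelevant dimensions.

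The results concern near-global minimizers of (1), and they say nothing about the time needed to find one. Theorem 4 is a bound on the error at the sample points. A corresponding bound in $L_2(\mu)$ for all $\lambda$ would also have to treat estimates that nearly interpolate the data. We do not claim that Theorem 3b is optimal, or that Theorem 3a is optimal when $D>1$. Finally, an extension to dependent inputs would make the box dimension result available for time series concentrated on an attractor.

## Mathematical Appendix.

The following lemma is used in the proof of Theorem 0.

**Lemma A.1.** Under the conditions of Theorem 0, let $1\le R\le n$. The $n^{-1}$-entropy on $B$ of $\{g_\theta:|\theta|^2\le R,\ \|g_\theta\|_\infty\le10n\}$ is at most $C(N_0+dR\delta^{-2})\log n$, where $C$ is absolute.

**Proof of Lemma A.1.** Call a unit large if $|\gamma_i|^2+\gamma_{0i}^2>\delta^2$. There are at most $Q=\lfloor R/\delta^2\rfloor\le n^3$ large units. After padding with zero units, their weights form a point of the ball of radius $\sqrt R$ in $\mathbb R^{(d+2)Q}$. On this ball their sum is bounded by $\sqrt{QR}\le n^2$. It is Lipschitz in the weights, with constant $\sqrt{Q+R}$ for the supremum norm. These sums therefore have $(4n)^{-1}$-entropy at most $CdQ\log n$.

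The argument of any other unit is at most $\sqrt2\,\delta<\pi/2$ in absolute value on $B$. Expand each such unit to order $j$ in $\gamma_i'x$. The remainders total at most
$$\sum_i\frac{|\beta_i||\gamma_i|^{j+1}}{2(j+1)!}\le\frac{R\delta^j}{4(j+1)!}\le\frac1{4n}.$$
So $\beta_0$ and these units add up to within $1/(4n)$ of a polynomial of degree $j$. This polynomial is bounded on $B$ by $n^2+10n+1$. Such polynomials form a ball in a normed space of dimension $N_0$, whose $(4n)^{-1}$-entropy is at most $CN_0\log n$. Adding the two bounds proves the lemma. □

**Proof of Theorem 0.** The argument is the usual one for a complexity penalty (Barron, 1991).

The tail condition implies $E\exp(e_t^2/4\sigma^2)\le\sqrt2$. Hence $\|e\|_n\le3\sigma$ except with probability $e^{-n}$. On this event $\|y\|_n\le4\sigma$, and comparison with the zero network gives
$$\|y-\hat g_n\|_n^2+\lambda|\hat\theta|^2\le17\sigma^2.$$
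If $C_0\ge17$, it follows that $|\hat\theta|^2\le n$ and $\|\hat g_n\|_n\le9\sigma$. The Lipschitz constant of $\hat g_n$ is at most $|\hat\theta|^2/4$, so $\|\hat g_n\|_\infty\le10n$.

Let $u$ be a fixed function, $\bar u$ its clipped version, and $H>0$. Each of the inequalities
$$2\langle e,u-f\rangle_n\le\tfrac12\|u-f\|_n^2+4\sigma^2H/n,\tag{2}$$
$$\|\bar u-f\|_{2,\mu}^2\le2\|\bar u-f\|_n^2+18H/n\tag{3}$$
fails with probability at most $e^{-H}$. Both follow from Markov's inequality. For (2), put $v_t=u(x_t)-f(x_t)$ and note that $\exp\sum_t\{e_tv_t/(2\sigma^2)-v_t^2/(8\sigma^2)\}$ has mean at most one. For (3), use $Ee^{-W/9}\le e^{-EW/18}$, valid when $0\le W\le9$.

For each integer $R\le n$ take the net of Lemma A.1. Choose $H_R=C(N_0+dR\delta^{-2})\log n$ so that the net has at most $n^{-2}e^{H_R}$ points. Except with probability $2/n$, inequalities (2) and (3) hold with $H=H_R$ at every point of every net.

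Take $R=\max(1,\lceil|\hat\theta|^2\rceil)$ and a net point within $1/n$ of $\hat g_n$. Clipping does not increase the distance to $f$, so
$$2\langle e,\hat g_n-f\rangle_n\le\tfrac34\|\hat g_n-f\|_n^2+C\sigma^2H_R/n,$$
$$\|\bar g_n-f\|_{2,\mu}^2\le8\|\hat g_n-f\|_n^2+CH_R/n.\tag{4}$$
The definition of $\hat\theta$ gives
$$\|\hat g_n-f\|_n^2+\lambda|\hat\theta|^2\le\|g_\theta-f\|_n^2+\lambda|\theta|^2+2\langle e,\hat g_n-f\rangle_n-2\langle e,g_\theta-f\rangle_n+1/n.$$
Apply (2) once more, to $-e$ and $g_\theta$, with $H=\log n$. We obtain
$$\tfrac14\|\hat g_n-f\|_n^2+\lambda|\hat\theta|^2\le\tfrac32\|g_\theta-f\|_n^2+\lambda|\theta|^2+C\sigma^2H_R/n.$$
If $C_0$ is large enough, the last term is at most $\frac12\lambda(|\hat\theta|^2+1)+C\sigma^2N_0(\log n)/n$. Move $\frac12\lambda|\hat\theta|^2$ to the left side and then use (4). The exceptional events have total probability at most $4/n$. □

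**Proof of Lemma 1.** Write $(1-\cos v)^r=\sum_{l=0}^rc_l\cos lv$. Setting $v=0$ shows that $\sum_lc_l=0$, and so
$$(1-\cos v)^r=-\sum_{l=1}^rc_l(1-\cos lv).$$
Now $\psi(v-\pi/2)$ is zero for $v\le0$ and equals $(1-\cos v)/2$ on $[0,\pi]$. Thus $b_l=-2c_l$ gives the first statement.

The operator $\mathcal D$ has order $2r+1$ and annihilates $\kappa$ on each side of zero. The derivatives of $\kappa$ of order less than $2r$ are continuous at zero. The derivative of order $2r$ jumps by $(2r)!/(2r^2)^r$. This gives the second statement. □

**Proof of Lemma 2.** Fourier inversion in polar coordinates gives
$$F(z)=\int_{S^{k-1}}G_\omega(\omega'z)\,d\omega,\qquad G_\omega(b)=c_k\int_{\mathbb R}\hat F(u\omega)|u|^{k-1}e^{iub}\,du.$$
Each $G_\omega$ is real and smooth. By Plancherel's theorem,
$$\int\|G_\omega\|_{H^{2r+1}}^2d\omega=C\int(1+|\xi|^2)^{2r+1}|\xi|^{k-1}|\hat F(\xi)|^2d\xi\le C\|F\|_{H^s}^2.$$
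Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. If $|u|\le1$ and $|b|\le2$, then $u-b<\pi$. Lemma 1 and integration by parts therefore give
$$G_\omega(u)=c\int_{-2}^2\mathcal D(\chi G_\omega)(b)\,\kappa(u-b)\,db,\qquad|u|\le1.$$
Take $\rho(\omega,b)$ to be the appropriate constant multiple of $\mathcal D(\chi G_\omega)(b)$. For $\kappa(u)=u_+$, use $\mathcal D=\partial^2$ and replace $2r+1$ by $2$. □

**Proof of Lemma 3.** Let $w_i$ be the part of $\Phi_i$ orthogonal to $V$. Suppose that exactly $Q\ge8(N+2)$ coefficients are positive. Put $l=\lfloor Q/8\rfloor$, so that $l\ge N+2$ and $l\ge Q/16$. At least half of the positive coefficients satisfy $c_i\|w_i\|\le2S/Q$. Choose a set $E$ of $4l$ such indices.

For $\xi\in\mathbb R^E$ put $W\xi=\sum_{i\in E}\xi_ic_iw_i$. The squared singular values of $W$ sum to at most $16lS^2/Q^2$. Hence $\|W\xi\|\le4S|\xi|/Q$ whenever $\xi$ is orthogonal to the first $l$ right singular vectors. Impose these $l$ conditions together with
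$$\sum_{i\in E}\xi_ic_i(\Phi_i-w_i)=0,\qquad\sum_{i\in E}\xi_ic_i=0,\qquad\sum_{i\in E}\xi_ic_i\|w_i\|=0.$$
They define a subspace of codimension at most $l+N+2\le2l$.

Let $\xi$ be an extreme point of the intersection of this subspace with $[-1,1]^E$. At most $2l$ coordinates of $\xi$ lie in $(-1,1)$. Otherwise the subspace would contain a nonzero vector supported on those coordinates, and $\xi$ would not be extreme. After changing the sign of $\xi$ if necessary, at least $l$ coordinates equal $-1$.

Replace $c_i$ by $c_i(1+\xi_i)$ for $i\in E$. This preserves nonnegativity, $\sum c_i$ and $S$. It leaves at most $15Q/16$ positive coefficients. It changes the sum by $W\xi$, whose norm is at most $(4S/Q)\sqrt{4l}\le3SQ^{-1/2}$.

Repeat until fewer than $8(N+2)$ coefficients are positive. The changes are bounded by a geometric series with sum at most $CSN^{-1/2}$. □

**Proof of Theorem 1.** Put $r=\lfloor m/2\rfloor$, $s=2r+(k+1)/2$ and
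$$\nu=2r+(D+1)/2-m.$$
Then $\nu$ is either $(D+1)/2$ or $(D-1)/2$. Thus $0\le\nu\le D$, and $\nu>0$ when $D>1$. Let $Z$ be the support of $\mu_A$, which lies in the unit ball of $\mathbb R^k$. Let $J=2^L$ for an integer $L\ge0$.

*Step 1.* We construct $F\in C_c^\infty(\mathbb R^k)$ with
$$\|h-F\|_{L_2(\mu_A)}\le CJ^{-m},\qquad\|F\|_{H^s}\le CJ^\nu.\tag{5}$$
Fix $\chi_0\in C_c^\infty$ equal to one on the unit ball. Replacing $h$ by $\chi_0h$, we may assume that $\|h\|_{H^m}\le C$ under (H) as well as under (S). Choose $\varphi\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,m$. Put $h_l=h*2^{kl}\varphi(2^l\cdot)$.

The difference $h-h_L$ is $O(J^{-m})$, in $L_2(\mathbb R^k)$ under (S) and uniformly under (H). In both cases it is $O(J^{-m})$ in $L_2(\mu_A)$.

If $D=k$, take $F=\chi_0h_L$. Here $\nu=s-m\ge0$, and (5) follows from $\|h_L\|_{H^s}\le CJ^{s-m}\|h\|_{H^m}$.

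Suppose that $1<D<k$. For $l\ge1$ choose a smooth $\chi_l$ that equals one on $Z$, is supported within distance $2^{-l}$ of $Z$, and has derivatives of order $i$ bounded by $C_i2^{li}$. Put
$$F=\chi_0h_0+\sum_{l=1}^L\chi_l(h_l-h_{l-1}),$$
so that $F=h_L$ on $Z$. By Taylor's theorem and the moment conditions, the $l$th summand has derivatives of order $i$ bounded by $C_i2^{l(i-m)}$. Its support has volume at most $C2^{l(D-k)}$. Its $H^i$ norm is therefore at most $C_i2^{l\{i-m+(D-k)/2\}}$ for every integer $i\ge0$. By interpolation its $H^s$ norm is at most $C2^{l\nu}$. Since $\nu>0$, summation gives (5).

*Step 2.* Work in $L_2(\mu_A)$, and put $\Phi_{\omega,b}(z)=\kappa(\omega'z-b)$. Partition $Z$ into at most $CJ^D$ Borel cells of diameter at most $2/J$. Let $V$ consist of the functions that are polynomials of degree at most $2r$ on each cell. Its dimension is at most $N=\lceil CJ^D\rceil$.

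Fix a cell and a point $z_0$ in it. If $|\omega'z_0-b|>2/J$, then Taylor's theorem approximates $\Phi_{\omega,b}$ on the cell within $CJ^{-2r-1}$. The remaining pairs $(\omega,b)$ have $\tau$-measure at most $1/J$, and for them $|\Phi_{\omega,b}|\le CJ^{-2r}$ on the cell. Summing over the cells with their probabilities gives
$$\int\operatorname{dist}(\Phi_{\omega,b},V)^2\,d\tau\le CJ^{-4r-1}.$$
Let $\rho$ represent $F$ as in Lemma 2. By (5) and the Cauchy–Schwarz inequality,
$$\int|\rho|\,d\tau\le CJ^\nu,\qquad\int|\rho|\operatorname{dist}(\Phi_{\omega,b},V)\,d\tau\le CJ^{\nu-2r-1/2}.$$

All the integrands are continuous in $(\omega,b)$. A fine Riemann sum therefore gives a finite nonnegative combination of functions $\pm\Phi_{\omega,b}$ that is within $J^{-m}$ of $F$ and obeys the corresponding two bounds. Lemma 3 reduces it to at most $CJ^D$ terms. The coefficients still sum to at most $CJ^\nu$, and the additional error is at most
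$$CJ^{\nu-2r-1/2-D/2}=CJ^{-m}.$$

*Step 3.* By Lemma 1, $\kappa(\omega'Ax-b)$ is a sum of $r$ units with
$$\gamma=(l/r)A'\omega,\qquad\gamma_0=-(l/r)b-\pi/2.$$
These weights obey the stated bounds. Replace each unit with output weight $\beta$ by $\lceil|\beta|\rceil$ copies that share this weight equally. All output weights are now at most one in absolute value. The number of units is at most $C(J^D+J^\nu)\le C_1J^D$.

If $q\ge C_1$, take the largest $J=2^L$ with $C_1J^D\le q$. If $q<C_1$, take the zero network. □

**Proof of Theorem 2.** Apply Theorem 1 to the $i$th component with $q_i=\lceil\lambda^{-D_i/(2m_i+D_i)}\rceil$, and add the resulting networks. The sum $g_\theta$ satisfies
$$\|f-g_\theta\|_{2,\mu}^2+\lambda(|\theta|^2+1)\le C\sum_i\lambda^{2m_i/(2m_i+D_i)}.$$
By Markov's inequality, $\|f-g_\theta\|_n^2\le\eta^{-1}\|f-g_\theta\|_{2,\mu}^2$ except with probability $\eta$. Now apply Theorem 0. □

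**Proof of Corollary 1.** For part a, take $\delta=1$ and $j=\lceil\log n\rceil$. Then $j!\ge n^2$ for large $n$. Since $N_0\le(j+1)^d$, the second term in Theorem 2 is negligible.

For part b, take $\delta=n^{-\epsilon/2}$ and $j=\lceil4/\epsilon\rceil$, and use $N_0\le(d+1)^j$.

For part c, a translated unit with $|\gamma|^2+\gamma_0^2\le1$ vanishes on $B$. Lemma A.1 and Theorem 0 thus hold with $\delta=1$ and $N_0=1$. In Theorem 1 the offsets become $\pi/2-(l/r)b$, which are still bounded by four. □

**Proof of Theorem 3.** Put $J=\lambda^{-1/(2m+D)}$ and $u=\hat g_n-f$. Note that $|\bar g_n-f|\ge\min(|u|,1)$. Fix $0<\eta<1$. By Theorem 2 there is $C_\eta\ge1$ such that, for large $n$, with probability at least $1-\eta$,
$$|\hat\theta|^2\le R:=C_\eta J^D,\qquad\int_U\min(u^2,1)\,dx\le C_\eta J^{-2m}.\tag{6}$$
Fix a training set satisfying (6), and fix a unit vector $v$. For polynomials $p$ of degree at most $2m$ on $[-1,1]$,
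$$\min(\|p\|_\infty^2,1)\le C\int_{-1}^1\min(p^2,1).\tag{7}$$
This follows from equivalence of norms, applied to $p/\max(1,\|p\|_\infty)$.

a. At most $R$ units have a corner in $B$. Thus the restriction of $\hat g_n$ to any line parallel to $v$ has at most $2R$ break points in $B$. Put $\ell=\eta/R$. By Fubini's theorem, the segment $\{X+\ell zv:|z|\le1\}$ lies in $U$ and contains no break point, except with probability $C\eta$. Here $C$ depends only on $U$.

On such a segment, the $i$th derivative of $z\mapsto\hat g_n(X+\ell zv)$, for $i\ge1$, is bounded by
$$\ell^i\sum_l|\hat\beta_l||\hat\gamma_l|^i\le\ell^iR^{(i+1)/2}\le R^{(1-i)/2}.$$
Its Taylor polynomial of degree $2m$ therefore has error at most $R^{-m}\le J^{-m}$. The Taylor polynomial of degree $m-1$ of $f(X+\ell zv)$ has error at most $C\ell^m\le CJ^{-m}$. Their difference $p$ satisfies
$$|u(X+\ell zv)-p(z)|\le CJ^{-m},\qquad p^{(s)}(0)=\ell^s\partial_v^su(X).$$

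By (6), Fubini's theorem and Markov's inequality, $\int_{-1}^1\min(p^2,1)\le C_\eta'J^{-2m}$ outside a further event of probability $\eta$. For large $n$, (7) then gives $\|p\|_\infty\le C_\eta''J^{-m}$. Since $|p^{(s)}(0)|\le C\|p\|_\infty$, we conclude that $\partial_v^su(X)=O_p(J^{sD-m})$.

The network is almost surely smooth near $X$. Each partial derivative of order $s$ is then a fixed linear combination of finitely many directional derivatives of order $s$. This proves part a.

b. On $U$, the gradient of $u$ is bounded by $CR$ and has Lipschitz constant at most $CR^{3/2}$. Now put $\ell^2=J^{-m}R^{-3/2}$. For large $n$ we have $\ell\le1/R$, and $x+\ell zv\in U$ whenever $x\in U_0$ and $|z|\le1$.

The polynomial $p(z)=u(x)+\ell z\,\partial_vu(x)$ is within $CJ^{-m}$ of $u(x+\ell zv)$. Its slope is bounded by both $C$ and $\|p\|_\infty$. Hence (7) gives
$$\ell^2|\partial_vu(x)|^2\le C\int_{-1}^1\min\{u(x+\ell zv)^2,1\}\,dz+CJ^{-2m}.$$
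Integrate over $U_0$, use (6), and sum over the coordinate directions. The result is of order $\ell^{-2}J^{-2m}=O(J^{3D/2-m})$. □

Two further lemmas are used in the proof of Theorem 4. From here on the activation is $\Psi$, and supremum norms are taken over the cubes $Q_l=[0,d^{-1/2}]^l$, where $l$ is $k$ or $d$. A factor $n^{o(1)}$ is one that, for every $\zeta>0$, is at most $n^\zeta$ for large $n$, uniformly in the varying parameters. Put
$$J=\lceil n^{(1+\epsilon)/(2m+d_*)}\rceil,\qquad\Delta=J^{-m},\qquad T=n^{\epsilon/10},\qquad K_0=(J^{d_*}n^{-\epsilon/2})^{1/d}.$$
It suffices to prove the theorem for small $\epsilon$. We may therefore assume that, for large $n$,
$$n^{-1/2}\le\Delta\le T^{-1},\qquad n^{1+\epsilon/2}\Delta^2\le K_0^d\le n^{1-\epsilon/2}.\tag{8}$$

For $1\le K\le2n^{1/d}$ define the budget
$$R_K=K^{d+2}\ \text{ for smooth }\Psi,\qquad R_K=\Delta K^{(d+3)/2}\ \text{ for ReLU}.$$
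Since $d\ge2$, we have $R_K\le Cn^2$. Let $\Lambda_l(K)$ be the set of networks on $Q_l$ with $|\theta|^2\le2R_K$ and $\|g_\theta\|_\infty\le n^3$.

**Lemma A.2.** For $n^{-1}\le\eta\le1$, the $\eta\Delta$-entropy of $\Lambda_l(K)$ is at most $n^{o(1)}\eta^{-2}K^{l(d+a)/(l+a)}$.

**Proof of Lemma A.2.** Let $\Psi$ be smooth, so that all its derivatives of positive order are bounded. Put $\Gamma=K^{(d+2)/(l+2)}$. At most $2R_K/\Gamma^2=2\Gamma^l$ units have $|\gamma_i|>\Gamma$. Their sum is bounded, and is Lipschitz in its weights, with constants polynomial in $n$. These sums have $n^{-2}$-entropy at most $C\Gamma^l\log n$.

The rest of the network is bounded by a power of $n$. Its derivatives of order $i\ge1$ are bounded by $C_iR_K\Gamma^{i-1}$. Fix $\zeta>0$ and divide $Q_l$ into $\lceil\Gamma n^\zeta\rceil^l$ equal cubes. For a large fixed $i$, Taylor's theorem approximates this part within $n^{-2}$ by a piecewise polynomial of degree less than $i$. These piecewise polynomials have $n^{-2}$-entropy at most $C_\zeta(\Gamma n^\zeta)^l\log n$. Since $\eta\Delta\ge n^{-3/2}$ and $\zeta$ is arbitrary, the bound follows.

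For ReLU we use a theorem of Siegel (2023), in the form stated in Section 2 of Yang and Zhou (2024). Consider a finite sum $\sum_ic_i\{v_i'(x',1)'\}_+$ with $|v_i|=1$ and $\sum|c_i|\le M$. For each $N\ge1$ there is a sum of the same form, with $N$ terms and the same bound $M$, that approximates it within $C_lMN^{-(l+3)/(2l)}$ uniformly on the unit ball of $\mathbb R^l$.

By homogeneity, $g_\theta-\beta_0$ has this form with $M=R_K$. Accuracy $\eta\Delta/2$ is therefore reached with
$$N\le C\{R_K/(\eta\Delta)\}^{2l/(l+3)}\le C\eta^{-2}K^{l(d+3)/(l+3)}.$$
Discretizing $\beta_0$ and the weights of these $N$ terms gives entropy at most $CN\log n$. □

Fix $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Divide $Q_l$ into $L^l$ equal cubes. Let $\varphi_i$ be the $l$-fold tensor product of $\varphi$, rescaled to the $i$th cube. A *pattern* of resolution $L$ and amplitude $\alpha$ is a function $\alpha\sum_i\pm\varphi_i$. For every $s\ge0$ its $H^s$ norm is at most $C_s\alpha L^s$.

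**Lemma A.3.** Let $u$ be a pattern on $Q_d$ with resolution $L\le n^{1/d}$ and amplitude $\alpha\le1$. There is a network with $\|g_\theta-u\|_\infty\le1/n$ such that $|\theta|^2\le n^{o(1)}L^{d+2}$ for smooth $\Psi$, and $|\theta|^2\le C\alpha L^{(d+3)/2}$ for ReLU.

**Proof of Lemma A.3.** For ReLU, apply Lemma 2 and take a fine Riemann sum. Its coefficients have absolute sum at most $C\alpha L^{(d+3)/2}$. By homogeneity, a term $c(\omega'x-b)_+$ with $|b|\le2$ can be written with squared weights totaling at most $2\sqrt5\,|c|$. This proves the bound.

For smooth $\Psi$, put $\Theta(v)=\Psi(v+1)-2\Psi(v)+\Psi(v-1)$. This is the convolution of $\Psi''$ with a triangular kernel, and so it is a nonzero Schwartz function. Choose $w>0$ with $\hat\Theta(w)=\int\Theta(v)e^{-iwv}dv\ne0$. Then
$$e^{i\xi'x}=\hat\Theta(w)^{-1}\int\Theta(\xi'x/w-b)\,e^{iwb}\,db.$$
Insert this in the Fourier inversion formula for $u$ and take real parts.

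Fix $\zeta>0$ and put $\Gamma=Ln^\zeta$. For $s>d/2$, the Cauchy–Schwarz inequality gives
$$\int_{|\xi|\le\Gamma}|\hat u|\le C\Gamma^{d/2},\qquad\int_{|\xi|>\Gamma}|\hat u|\le C_s\Gamma^{d/2}n^{-s\zeta}.$$
These bounds and the rapid decay of $\Theta$ allow us to discard $|\xi|>\Gamma$ and $|b|>(1+1/w)\Gamma$, with error $O(n^{-2})$. A Riemann sum then gives a network within $O(n^{-2})$ of $u$ such that
$$|\gamma_i|+|\gamma_{0i}|\le C\Gamma,\qquad\sum_i|\beta_i|\le C\Gamma^{d/2+1}.$$

Associate with each unit its piecewise Taylor polynomial on $\lceil\Gamma n^\zeta\rceil^d$ equal cubes. Take the degree fixed but so large that any combination with the above bound on $\sum|\beta_i|$ has total Taylor error $O(n^{-2})$. The piecewise polynomials lie in a space of dimension at most $C_\zeta(\Gamma n^\zeta)^d$. By Carathéodory's theorem, one more than this number of units suffices to reproduce the same piecewise polynomial without increasing $\sum|\beta_i|$. The reduced network is still within $O(n^{-2})$ of $u$.

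Finally, split each remaining unit into $\lceil|\beta_i|/\Gamma\rceil$ equal copies. There are at most $C_\zeta(\Gamma n^\zeta)^d+C\Gamma^{d/2}$ copies, and each contributes at most $C\Gamma^2$ to $|\theta|^2$. Since $\zeta$ is arbitrary, the bound follows. □

**Proof of Theorem 4.** Suppose that $|f_n|\le1$, $|\theta|^2\le R_K$ and $\|g_\theta-f_n\|_n\le\Delta$. Then $|g_\theta|\le2$ at some sample point, and $g_\theta$ has Lipschitz constant at most $Cn^2$. Hence $g_\theta\in\Lambda_d(K)$ for large $n$. We use this fact in both steps below.

*Step 1: small budgets cannot fit the regression function.* Consider the patterns on $Q_k$ of resolution $J$ and amplitude $c_0\Delta$. Choose $c_0\le1$ so that their derivatives through order $m$ are bounded by one. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{J^k/8}$ of them, any two of which differ in at least $J^k/8$ signs. Any two therefore differ by $2c_0\Delta$ on a set of probability at least $2c_1$, where $c_1=2^{-k}/16$.

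Let $\Lambda$ be the set of networks on $Q_d$ with $|\theta|^2\le R_{K_0}$ and $\|g_\theta\|_\infty\le n^3$. We claim that one of these patterns, which we take as $f_n$, satisfies
$$\mu\{|g-f_n|>c_0\Delta/2\}\ge c_1\quad\text{for all }g\in\Lambda.\tag{9}$$

Suppose not. Then each pattern has a network in $\Lambda$ for which this probability is less than $c_1$. By Fubini's theorem, the last $d-k$ inputs can be fixed so that the same is true on $Q_k$. Fixing them at most doubles $|\theta|^2$, so the restricted network lies in $\Lambda_k(K_0)$. Assign to the pattern a nearest point to this network in a minimal $c_0\Delta/4$-net of $\Lambda_k(K_0)$.

Two patterns cannot receive the same point. If they did, they would differ by at most $3c_0\Delta/2$ outside a set of probability less than $2c_1$. Lemma A.2 now gives
$$cJ^k\le n^{o(1)}K_0^{k(d+a)/(k+a)}=J^kn^{-\epsilon k/(2d_*)+o(1)},$$
which is false for large $n$. This proves (9).

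By Lemma A.2 and (8), the $c_0\Delta/8$-entropy of $\Lambda$ is $o(n)$. Each point of a minimal net differs from $f_n$ by more than $3c_0\Delta/8$ with probability at least $c_1$. Apply Hoeffding's inequality and a union bound over the net. With probability tending to one, every $g\in\Lambda$ differs from $f_n$ by more than $c_0\Delta/4$ on at least $c_1n/2$ sample points. Thus
$$\|g_\theta-f_n\|_n^2\ge c\Delta^2\quad\text{whenever }|\theta|^2\le R_{K_0}.\tag{10}$$

*Step 2: large budgets are better spent on the noise.* Define the gain of a function $g$ by
$$G(g)=\|e\|_n^2-\|y-g\|_n^2=2\langle e,g-f_n\rangle_n-\|g-f_n\|_n^2.$$
Let $\mathcal K$ consist of $K_0,2K_0,4K_0,\dots$, ending with the first value that is at least $n^{1/d}$. It has $O(\log n)$ members. Put $b_K=\Delta(K^d/n)^{1/2}$. By (8),
$$b_K\ge n^{\epsilon/4}\Delta^2\ge n^{\epsilon/4-1}\quad\text{for }K\in\mathcal K.\tag{11}$$

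We first bound the gain of networks close to $f_n$. Condition on the inputs. Dudley's bound (Wainwright, 2019, Chapter 5) states that a class of functions $v$ with $\|v\|_n\le\Delta$ and entropy $H(\cdot)$ satisfies
$$E\sup_v\langle e,v\rangle_n\le C\Big\{\Delta/n+n^{-1/2}\int_{\Delta/n}^\Delta\sqrt{1+H(\eta)}\,d\eta\Big\}.$$
Apply it to the functions $g_\theta-f_n$ with $|\theta|^2\le R_K$ and $\|g_\theta-f_n\|_n\le\Delta$. By Lemma A.2, the right side is at most $n^{o(1)}b_K$. With no bound on $\theta$, we still have $G(g_\theta)\le4\Delta$ whenever $\|g_\theta-f_n\|_n\le\Delta$ and $\|e\|_n\le2$.

For $|\theta|^2>R_{K_0}$, let $K(\theta)$ be the largest $K\in\mathcal K$ with $R_K<|\theta|^2$. If $K(\theta)$ is the last member of $\mathcal K$, use the bound $4\Delta\le4b_{K(\theta)}$. Otherwise use Dudley's bound at $2K(\theta)$. Markov's inequality and a union bound over $\mathcal K$ show that, with probability tending to one,
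$$G(g_\theta)\le T^{1/(d+2)}b_{K(\theta)}\quad\text{whenever }|\theta|^2>R_{K_0}\text{ and }\|g_\theta-f_n\|_n\le\Delta.\tag{12}$$

We next construct networks with a larger gain. For $K\in\mathcal K$ put
$$L=\lfloor KT^{-2/(d+2)}\rfloor,\qquad\alpha=T\Delta.$$
Both $L^d$ and $n/L^d$ exceed a fixed positive power of $n$. Let $u_K$ be the pattern on $Q_d$ of resolution $L$ and amplitude $\alpha$ whose $i$th sign is that of $\langle e,\varphi_i\rangle_n$.

By Chernoff's inequality, with probability tending to one, $\|\varphi_i\|_n^2\ge cL^{-d}$ for every cube and every $K$. For each $K$ the supports of the $\varphi_i$ are disjoint. Given the inputs, the variables $\langle e,\varphi_i\rangle_n$ are therefore independent normals with variances $\|\varphi_i\|_n^2/n$. Apply Chebyshev's inequality to the sum of their standardized absolute values. With probability tending to one,
$$\langle e,u_K\rangle_n\ge c\alpha(L^d/n)^{1/2}\ge cT^{2/(d+2)}b_K\quad\text{for all }K\in\mathcal K.$$

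Lemma A.3 supplies a network $g_K$ within $1/n$ of $u_K$. Its squared weights total at most $n^{o(1)}T^{-2}R_K$ for smooth $\Psi$, and at most $CT^{-1/(d+2)}R_K$ for ReLU. In both cases the total is at most $R_K$ for large $n$.

We also have $\|g_K-f_n\|_n\le3\alpha$ and $\langle e,f_n\rangle_n=O_p(\Delta n^{-1/2})=O_p(\Delta^2)$. By (11), both $\alpha^2=n^{\epsilon/5}\Delta^2$ and $1/n$ are $o(b_K)$. Hence, with probability tending to one,
$$G(g_K)\ge cT^{2/(d+2)}b_K\quad\text{for all }K\in\mathcal K.\tag{13}$$

Now suppose that $|\theta|^2>R_{K_0}$ and $\|g_\theta-f_n\|_n\le\Delta$. By (11), (12) and (13), the mean squared residual of $g_{K(\theta)}$ is smaller than that of $g_\theta$ by more than $1/n$. Its sum of squared weights is also smaller. So $\theta$ is not a weight decay estimate for any $\lambda>0$.

Together with (10), this shows that every weight decay estimate satisfies $\|\hat g_n-f_n\|_n^2\ge c\Delta^2$. Finally, $c\Delta^2\ge n^{-2m/(2m+d_*)-\epsilon}$ for large $n$. □
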